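# Multi-unit Auction by Graph Exploration over a Well-connected Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, a seller reaches buyers through invitations passed along a social network. The MUDAN mechanism of Fang et al. sells $m$ identical items to single-demand buyers by exploring the network, and it pays no rewards. Its known approximation ratio is $1/m$ against a weakened benchmark, yet in experiments it is nearly optimal. We ask which networks make exploration efficient.

On $\kappa$-connected networks with $\kappa\le m$, we show that MUDAN obtains a $(\kappa-1)/m$ fraction of the optimal social welfare. No individually rational, rewardless, weakly group strategyproof mechanism has a better worst-case guarantee, and neither does a lottery over such mechanisms.

Our main result concerns valuations assigned to the buyers at random. On every 3-connected network with mutual ties and minimum degree $d$, MUDAN with new-agent priority loses an expected $O(\log d/d)$ fraction of the optimal welfare, whatever the numbers of buyers and items. For $m\ge 80d$, this loss is optimal up to a constant factor among deterministic priority rules that do not read bids. On 2-connected networks the ratio can fall back to $1/m$.

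## 1 Introduction

A seller on a social network knows only a few potential buyers. To reach the others she depends on invitations from people who would rather face less competition. A *diffusion auction* [9] aims to make truthful bidding and inviting all neighbours a dominant strategy. Such incentive compatibility (IC) cannot be combined with individual rationality, a non-negative revenue and optimal social welfare on all networks [15].

Several IC mechanisms sell multiple identical items. LDM-Tree [11] proceeds layer by layer. MUDAN, due to Fang, Zhang, Liu, Khoussainov and Xiao [4], explores the network and admits a buyer's invitees once she has irrevocably won or lost. It obtains a $1/m$ fraction of the best welfare among the buyers whom its last winner does not cut off. A later generalisation [3] shows that it is never worse than an auction among the seller's neighbours. DNA-MU-R [5] uses the whole reported network. By its definition, it is efficient for distinct bids whenever no single buyer can cut off another. Zhang et al. [18] use randomisation and rewards to approximate the welfare of bounded valuations, with an additive error.

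Buyers may also withhold invitations jointly. Collusion has been studied for single-item diffusion auctions, under other definitions than ours [6, 18], and it is listed as future work in [4]. We will see that MUDAN resists coalitions that cannot make side payments. Among rewardless mechanisms, this protection rules out the efficiency that DNA-MU-R enjoys once $m\ge2$.

The experiments in [4] suggest that exploration nevertheless costs little. With randomly generated valuations, the multi-demand version of MUDAN loses at most 12% of the optimal welfare. The best priority rule tested is the *new-agent* rule, which favours the buyer who brings the most unexplored buyers. To our knowledge, no theorem accounts for either observation. This leads to our question: *how well connected must a network be for graph exploration to be nearly efficient, and is the new-agent rule the right way to explore it?*

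**Contribution.** We answer this question for single-demand buyers.

**First,** we settle the worst case. MUDAN is weakly group strategyproof and obtains a $(\kappa-1)/m$ fraction of the true optimal welfare on $\kappa$-connected networks, for $\kappa\le m$. This is exactly optimal among individually rational, rewardless, weakly group strategyproof mechanisms and lotteries over them. See Section 3.

**Then,** we assign arbitrary distinct valuations to the buyers at random. On 3-connected networks with mutual ties and minimum degree $d$, the new-agent rule obtains a $1-O(\log d/d)$ fraction of the optimal welfare in expectation. It obtains the same fraction of the revenue of a Vickrey auction among all buyers. See Section 4.

**Last,** we show that this result is tight. Connectivity two does not suffice, and one-way ties do not suffice. For $m\ge80d$, every deterministic priority rule that does not read bids loses $\Omega(\log d/d)$ on some network of the class. See Section 5.

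Our analysis treats MUDAN as a form of invasion percolation [17]. Known results on connectivity under vertex sampling [2] need connectivity at least logarithmic in the number of buyers. We avoid this dependence by allowing the exploration to get stuck and counting how often it does.

## 2 Model and problem formulation

We use the single-demand model of [4].

- A seller $s$ has $m\ge1$ identical items.
- Each buyer $i$ in a set $B$ of $n$ buyers wants one item and values it at $v_i\ge0$. Buyers have names from a fixed ordered set.
- Each agent $i\in B\cup\{s\}$ has a neighbour set $r_i\subseteq B\setminus\{i\}$. Every buyer is reachable from $s$ in the resulting directed graph.

Buyer $i$ reports a bid $v_i'\ge0$ and a set $r_i'\subseteq r_i$. A *mechanism* sees $r_s$ and the reports of the buyers reachable through reported sets. It allocates at most $m$ items to these buyers and sets their payments. Mechanisms are deterministic unless we speak of lotteries. A buyer's utility is the value she receives minus her payment.

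Under truthful reports, $\mathsf{SW}$ is the sum of the winners' valuations and $\mathsf{RV}$ is the sum of the payments. We compare them with two benchmarks.

- $\mathsf{SW}_{\rm opt}$ is the sum of the $m$ highest valuations in $B$.
- $\mathsf{RV}_{\rm Vic}$ is $m$ times the $(m+1)$th highest valuation in $B$.

Missing valuations count as zero. Logarithms are to base 2.

**Definition 1.** A mechanism is

1. *individually rational* (IR) if a truthful buyer never has negative utility;
2. *rewardless* if no payment is negative;
3. *non-wasteful* (NW) if it allocates all $m$ items or serves every reachable buyer;
4. *weakly group strategyproof* (WGSP) if at no profile can a non-empty coalition misreport so that all its members strictly gain.

WGSP implies IC. In an IR and rewardless mechanism, losers pay nothing and winners pay at most their bids.

**Definition 2.** A network

1. is *mutual* if $j\in r_i$ implies $i\in r_j$ for all buyers $i,j$;
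2. has *minimum degree at least $d$* if $|r_i|\ge d$ for every agent, including $s$;
3. is *$\kappa$-connected* if, after deleting any set of fewer than $\kappa$ buyers, every remaining buyer is reachable from $s$.

A graph that is $\kappa$-vertex-connected in the usual sense satisfies the third condition. These conditions enter only the welfare and revenue guarantees. The properties in Definition 1 are required on all networks.

## 3 Graph exploration in the worst case

### 3.1 The MUDAN mechanism

We state MUDAN so that it handles one buyer at a time. It maintains the *explored* set $A$, the *active* set $F\subseteq A$, the remaining supply $m'$ and a price $q$. Buyers in $A\setminus F$ are *settled*. Buyers are ranked by bid, and all ties are broken by name.

> **Algorithm 1: MUDAN [4].** Set $A=F=r_s$, $m'=m$ and $q=0$. While $F\ne\varnothing$ and $m'>0$:
>
> 1. If $|F|>m'$, *exhaust* the lowest-ranked $i\in F$ and set $q\leftarrow\max\{q,v_i'\}$.
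> 2. Otherwise *select* the $i\in F$ of highest priority, sell her an item at price $q$, and decrease $m'$ by one.
> 3. In either case, remove $i$ from $F$ and add $r_i'\setminus A$ to both $F$ and $A$.

A *priority rule* computes the score of $i$ deterministically from her name, from $r_i'$ and from the history. The history consists of $r_s$ and the sequence of settled buyers, with their status and reported neighbours. The score must not decrease when $r_i'$ grows. The *new-agent* rule uses the score $|r_i'\setminus A|$.

**Lemma 3.** Every exhausted buyer is outranked by at least $m'$ active buyers. Hence at a selection every active buyer outranks every exhausted buyer.

*Proof.* A selection decreases $m'$ by one and removes one active buyer. When $i$ is exhausted, at least $m'$ active buyers outrank her, and they also outrank anyone whom $i$ outranks. Both steps therefore preserve the first claim. The second follows because $|F|\le m'$ at a selection. ∎

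Thus at a selection $F$ consists of the top $m'$ explored non-winners, or all of them if there are fewer, and $q$ is the next bid. This agrees with the description in [4].

The next proof adapts the first-divergence argument for clock auctions [10, 13].

**Lemma 4.** With any priority rule, MUDAN is IR, rewardless, NW and WGSP.

*Proof.* The first three properties appear in [4] and follow directly from Lemma 3. Suppose every member of a coalition $C$ gains by a deviation. Then all of them win in the deviating run. Consider the first step at which the truthful and deviating runs differ. Both runs have the same $F$, $m'$ and $q$ before this step.

Suppose the step is an exhaustion. The deviating run exhausts some $y\notin C$, so the truthful run exhausts some $x\ne y$. Since $x$ truly ranks below $y$, she has misreported and belongs to $C$. In the deviating run she later pays at least $v_y\ge v_x$, so she does not gain.

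Suppose the step is a selection, and the truthful run selects $w$. A deviation cannot raise anyone's priority at this step. If $w\notin C$, both runs would select $w$ and admit the same buyers. So $w\in C$. She truthfully obtains an item at price $q$, and the price never falls, so she does not gain. ∎

### 3.2 Social welfare

From now on MUDAN is run on truthful reports. Call a selection *early* if $A\ne B$ when it is made. Let $N$ be the number of early selections.

**Lemma 5.** $\mathsf{SW}\ge(1-N/m)\,\mathsf{SW}_{\rm opt}$ and $\mathsf{RV}\ge(1-N/m)\,\mathsf{RV}_{\rm Vic}$.

*Proof.* Assume $N<m$. Then the run reaches $A=B$ with $m'=m-N$. It next exhausts buyers until $|F|\le m'$ and then selects all remaining active buyers. Every exhaustion thus happens with $m'\ge m-N$. So none of the top $m-N$ buyers is exhausted, and they all win.

If $n>m$, then $n-m$ buyers have been exhausted before the last $m-N$ selections. These selections are therefore priced at no less than the $(m+1)$th highest valuation. ∎

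**Theorem 6.** Let $1\le\kappa\le m$.

1. With any priority rule, MUDAN has $\mathsf{SW}\ge\frac{\kappa-1}{m}\mathsf{SW}_{\rm opt}$ on every $\kappa$-connected network. It is efficient on every $(m+1)$-connected network.
2. Fix a lottery over IR, rewardless, WGSP mechanisms, an integer $d$ and $\varepsilon>0$. There is a profile on a mutual $\kappa$-connected network of minimum degree at least $d$ with $\mathbb E[\mathsf{SW}]<\left(\frac{\kappa-1}{m}+\varepsilon\right)\mathsf{SW}_{\rm opt}$.

*Proof.* (1) At an early selection, $F$ separates $s$ from the unexplored buyers. Hence $\kappa\le|F|\le m'$, which gives $N\le m-\kappa+1$. Apply Lemma 5. The same argument with $\kappa=m+1$ gives $N=0$.

(2) Let $M=\max\{m,d+1\}$, and let $\lambda\ge2$ and $T$ be large. Take cliques $L_1,\dots,L_{T+1}$ of size $M$, with $r_s=L_1$. Choose independent uniformly random $\kappa$-subsets $C_j\subseteq L_j$, and tie all of $C_j$ to all of $L_{j+1}$.

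Let $\theta^j$ be the profile on $L_1\cup\dots\cup L_j$ in which buyers of $L_i$ have value $\lambda^i$, except that members of $C_i$ with $i<j$ have value $2\lambda^i$. Its network has the required properties, and $\theta^j$ does not depend on $C_j$.

Fix a mechanism from the lottery. Call $j\le T$ *good* if at least $\kappa$ buyers of $L_j$ win at $\theta^j$. Call it *blocking* if all of $C_j$ win at $\theta^j$.

At $\theta^{T+1}$, the coalition $C_j$ can reproduce $\theta^j$ by bidding $\lambda^j$ and hiding $L_{j+1}$. If $j$ is blocking, this gives every member positive utility. By WGSP, some member of $C_j$ then wins at $\theta^{T+1}$. So at most $m$ indices are blocking.

Given $C_1,\dots,C_{j-1}$, a good index $j$ is blocking with probability at least $2^{-M}$. The expected number of good indices is thus at most $m2^M$.

If $j$ is not good, then at $\theta^j$ we have $\mathsf{SW}\le(\kappa-1)\lambda^j+2m\lambda^{j-1}$ and $\mathsf{SW}_{\rm opt}=m\lambda^j$. Averaged over $j\le T$, the sets $C_i$ and the lottery, the welfare ratio is at most
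$$\frac{\kappa-1}{m}+\frac2\lambda+\frac{m2^M}{T}.$$
For large $\lambda$ and $T$, some profile therefore satisfies the claim. ∎

## 4 Graph exploration with random valuations

In the worst case, near-efficiency requires connectivity proportional to $m$. We now consider *random valuations*: $n$ distinct non-negative numbers are fixed arbitrarily and assigned to the buyers by a uniformly random bijection. By conditioning, this covers i.i.d. valuations from any atomless distribution.

Throughout this section the network is mutual and has minimum degree at least $d\ge2$, and MUDAN uses the new-agent rule. Constants in $O(\cdot)$ are absolute. By Lemma 5, it suffices to bound $\mathbb E[N]$.

### 4.1 Scales and pauses

Give the buyers independent uniform *labels* $U_i\in(0,1)$, with smaller labels meaning higher valuations. A buyer is *$\eta$-high* if $U_i\le\eta$, and *$\eta$-low* otherwise.

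In every process below, the next buyers to be explored are determined by the labels of those already explored. So the labels are i.i.d. when listed in order of exploration, with ties broken by name and the list extended by fresh labels. Let $V_\eta$ be the position of the $(m+2)$th label that is at most $\eta$. Then
$$\mathbb E[V_\eta]\le 3m/\eta,\qquad\text{and } |A|<V_\eta \text{ while $A$ has at most $m+1$ buyers that are $\eta$-high.}\tag{1}$$

An early selection has *scale* $\delta\in\{1,\frac12,\frac14,\dots\}$ if the largest active label lies in $(\delta/2,\delta]$. All active buyers are then $\delta$-high. By Lemma 3 all exhausted buyers are $\delta/2$-low, so at most $m$ explored buyers are $\delta/2$-high. Let $N_\delta$ count the early selections of scale $\delta$.

We will show that the scales $\delta\ge2^{-8}$ together cost $O(m\log d/d)$ items and that each other scale costs $O(m/d)$. The number of scales that occur can grow with $n$. The main step is to show that 3-connectivity makes their costs decay geometrically.

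**Definition 7.** An *$\eta$-exploration* maintains a set $O$ of *opened* buyers, initially empty, and the explored set $A=r_s\cup\bigcup_{i\in O}r_i$. It opens explored $\eta$-low buyers, smallest name first, until none is left. This state is a *pause*. At a pause it either stops or opens one more explored buyer, as determined by the past and the labels in $A$, and then continues.

A buyer is *live* if she is explored, unopened and has an unexplored neighbour. A pause of a $\delta$-exploration is *relevant* if at most $m$ explored buyers are $\delta/2$-high.

**Lemma 8.** For each scale $\delta$ there is a $\delta$-exploration in which at least $N_\delta$ distinct buyers are live at relevant pauses.

*Proof.* At each pause, simulate MUDAN until it is about to settle a buyer outside $O$, and open that buyer. Stop if there is none. The simulation reads only labels in $A$.

Let $S$ be the set of buyers settled before a selection of scale $\delta$. It contains every $\delta$-low buyer that MUDAN has explored. So if $O\subseteq S$, opening low buyers preserves this inclusion. If $O\subsetneq S$ at a pause, the buyer opened next also lies in $S$. Hence some pause has $O=S$, and this pause is relevant.

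Since $A\neq B$, some active buyer has an unexplored neighbour. The new-agent rule therefore selects a live buyer. ∎

In the rest of this section, "the $\delta$-exploration" is this one. We also need to know that an adaptive exploration rarely meets buyers with many high neighbours. The proof is in Appendix A.

**Lemma 9.** Fix $\eta\le\frac12$, an $\eta$-exploration, reals $a,b>0$ and integers $k,\ell\ge1$. For each buyer $z$, fix $S_z\subseteq r_z$ with $|S_z|\le\ell$. Let $Y$ count the buyers $z$ such that, at some pause with $|A|\le a$, at least $2k-1$ members of $S_z\cap A$ are $\eta$-high. Then
$$\Pr[Y>b]\le\eta^k\left(1+2^{\ell+2}a/b\right).$$

### 4.2 Large scales

The next lemma holds for all valuations. It is a local analogue of the bound on connected dominating sets in graphs of minimum degree $d$ [1].

**Lemma 10.** For every $a>0$, at most $12\lceil\log d\rceil\,a/d$ early selections are made while $|A|\le a$.

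*Proof.* We may assume $a\ge d$, since $|r_s|\ge d$. The *gain* of a selection is the number of buyers it adds to $A$. Early selections have positive gain, and at most $a/d$ of those in question have gain at least $d$.

Fix $g\ge1$ and consider those with gain in $[g,2g)$. Let $A_1\subset\dots\subset A_p$ be the explored sets just before them. Divide $B$ into layers
$$X_0=A_1,\qquad X_j=A_{j+1}\setminus A_j\ \ (1\le j<p),\qquad X_p=B\setminus A_p.$$
By the new-agent rule, each member of $A_j$ has fewer than $2g$ neighbours outside $A_j$. Counting each tie at its earlier end, at most $2ga$ ties join different layers.

For $1\le j<p$ we have $|X_j|\ge g$. At most $2a/d$ of these layers have more than $d/2$ members. Each of the others meets at least $gd/2$ ties between layers, so there are at most $8a/d$ of them. Hence $p\le10a/d+1\le11a/d$. Now sum over the $\lceil\log d\rceil$ powers of two $g<d$. ∎

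A selection of scale at least $2^{-8}$ has $|A|<V_{2^{-9}}$. By (1) and Lemma 10,
$$\sum_{\delta\ge2^{-8}}\mathbb E[N_\delta]=O(m\log d/d).\tag{2}$$

### 4.3 Intermediate scales

Here we reveal labels in two stages, in the spirit of the sampling lemma of Karger, Klein and Tarjan [7].

**Lemma 11.** For every scale $\delta\le2^{-9}$, $\mathbb E[N_\delta]=O(m/d)$.

*Proof.* Put $t=2^{-8}$ and $a=dm/\delta$. We reorder the $\delta$-exploration into a $t$-exploration. When a buyer is explored, reveal her label if she is $t$-low, and otherwise reveal only that she is $t$-high.

At a pause of the $t$-exploration, *probe* the explored buyers with unrevealed labels one at a time, in order of name. A probe reveals the label, and if the buyer is $\delta$-low it opens her and ends the pause. If nobody is left to probe, we are at a pause of the $\delta$-exploration and we make its move. Every pause of the $\delta$-exploration is visited in this way. We apply (1) to this reordered process.

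Call a probe of $x$ *counted* if $x$ is live, $|A|\le a$, and at most $m$ members of $A\setminus\{x\}$ are $\delta/2$-high. For such a probe, let $y$ be the first unexplored neighbour of $x$. The probe *succeeds* if $U_x>\delta$ and $U_y>t$. Let $Z$ be the number of successes.

Given the revealed information, $U_x$ is uniform on $(0,t)$ and $U_y$ is uniform on $(0,1)$. They are independent of each other and of whether the probe is counted. So a counted probe finds a $\delta$-high buyer with probability $\delta/t$, and succeeds with probability at least $1/4$.

A buyer who is live at a relevant pause with $|A|\le a$ was found to be $\delta$-high in a counted probe. By (1), a relevant pause with $|A|>a$ exists with probability at most $6/d$. Since $N_\delta\le m$, Lemma 8 gives
$$\mathbb E[N_\delta]\le\frac{4\delta}{t}\,\mathbb E[Z]+\frac{6m}{d}.\tag{3}$$

To bound $Z$, fix a set $S_z$ of $d$ neighbours of each buyer $z$. After a success, both $x$ and $y$ are opened before the next pause. There are two kinds of success.

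- *Fewer than $d/2$ members of $S_y$ are explored at the probe.* Then $A$ grows by at least $d/2$. The $j$th success of this kind occurs with $jd/2\le|A|<V_{\delta/2}$. Their expected number is thus at most $12m/(\delta d)$.

- *At least $d/2$ members of $S_y$ are explored at the probe.* Since $y$ is unexplored and ties are mutual, these members are unopened, hence $t$-high. Apply Lemma 9 with $\eta=t$, $\ell=d$, $k=\lceil d/4\rceil$ and $b=a/d^2$. As $2k-1\le\lceil d/2\rceil$, the buyer $y$ is counted in $Y$. Each success explores a new $y$, so there are at most $\min\{Y,a\}$ successes of this kind. Since $t^k\le4^{-d}$, we have $\Pr[Y>b]\le5d^22^{-d}$. Their expected number is thus at most $a/d^2+5ad^22^{-d}=O(m/(\delta d))$.

Hence $\mathbb E[Z]=O(m/(\delta d))$, and (3) proves the lemma. ∎

### 4.4 Small scales

In this subsection the network is also 3-connected. We fix a scale $\delta\le\frac12$ and write *high* and *low* for $\delta$-high and $\delta$-low. The first lemma is a standard sparsification; compare [12].

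**Lemma 12.** There are sets $S_z\subseteq r_z$ with $|S_z|\le3$ such that, for every non-empty $X\subseteq B\setminus r_s$, the set $\bigcup_{z\in X}S_z$ contains at least three buyers outside $X$.

*Proof.* Delete arcs between buyers, one at a time, for as long as the directed network stays 3-connected. Let $S_z$ be the set of buyers who still have an arc to $z$. By mutuality, $S_z\subseteq r_z$. The separation property follows from 3-connectivity.

If $z\in r_s$, every arc from a buyer to $z$ can be deleted. Otherwise Menger's theorem gives three internally disjoint paths from $s$ to $z$. An arc into $z$ that is on none of them can be deleted. Indeed, after removing any two other buyers, $z$ stays reachable, and so does everyone who was reached through that arc. Hence $|S_z|\le3$. ∎

Call $z$ *marked* if she is high or $S_z$ contains a high buyer. The next lemma is the key step. As in Russo's formula [14], we change one label to turn a live buyer into a low buyer on whom others depend. We then use 3-connectivity to charge such buyers to marked ones.

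**Lemma 13.** Let $b\ge1$. In a $\delta$-exploration, the expected number of buyers who are live at some pause where $A$ has at most $b$ marked buyers is at most $32\delta b$.

*Proof.* A *round* runs from the start, or from the opening made at a pause, to the next pause. Let $A^-$ be the explored set at the previous pause, with $A^-=\varnothing$ in the first round. Let $A^+$ be the explored set at the end of the round.

**(1) Changing one label.** For $w\notin A^-$, let $A_w$ be the explored set with which the round would end if $w$ were never opened. Call $w$ *pivotal* in the round if

- $w\in A_w$,
- $w$ has a neighbour outside $A_w$, and
- $A_w$ would have at most $b$ marked buyers if $w$ were high.

Every buyer counted in the lemma is high and pivotal in the round in which she is explored.

Given the history before the round, the labels outside $A^-$ are independent and uniform. Whether $w$ is pivotal does not depend on $U_w$. Summing over all buyers and rounds gives
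$$\mathbb E[\#\text{ high pivotal buyers}]=\frac{\delta}{1-\delta}\,\mathbb E[\#\text{ low pivotal buyers}].$$
It suffices to show that every run has at most $16b$ low pivotal buyers.

**(2) A forest.** Fix a round, and let $P$ be its set of low pivotal buyers. For $w\in P$, put $D_w=A^+\setminus A_w$. This set is non-empty and disjoint from $A^-\cup r_s$. Also, $A_w$ has at most $b$ marked buyers, since making $w$ low can only remove marks.

A *route* is a path that starts at $s$, at a buyer opened before the round, or at the buyer whose opening begins it, and whose interior consists of low buyers outside $A^-$. Then $D_w$ consists of the buyers in $A^+\setminus A^-$ all of whose routes have $w$ in their interior. These are the proper descendants of $w$ in the dominator tree [8] of the routes, with all starting points merged into a root. Thus $w'\in D_w$ implies $D_{w'}\subset D_w$. Moreover, for distinct $w,w'\in P$, the sets $D_w$ and $D_{w'}$ intersect only if $w'\in D_w$ or $w\in D_{w'}$.

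So $P$ forms a forest in which $w'$ lies below $w$ when $w'\in D_w$. Let $R_w$ be $D_w$ minus the sets $D_{w'}$ of the children $w'$ of $w$. The sets $R_w$ are pairwise disjoint subsets of $A^+\setminus A^-$. Call $w$ *paid* if $R_w$ contains a marked buyer, and let $\mu$ be the number of paid nodes.

**(3) We have $|P|\le4\mu$.** All neighbours of a low buyer in $A^+$ lie in $A^+$. By the definition of $A_w$ and mutuality,
$$\text{no tie joins } D_w \text{ to a low buyer of } A_w\setminus\{w\}.\tag{4}$$

Suppose a leaf $w$ is unpaid, and put $X=D_w$. Every $z\in X$ is low, and so is every member of $S_z$. By (4), $S_z\subseteq X\cup\{w\}$. This contradicts Lemma 12, so every leaf is paid.

Next suppose that $w$ has only the child $w'$, that $w'$ has only the child $w''$, and that $w$ and $w'$ are both unpaid. Put
$$X=D_w\setminus(D_{w''}\cup\{w''\})=(R_w\cup R_{w'})\setminus\{w''\}.$$
This set contains $w'$ and has no marked buyer. Applying (4) to $w$ and to $w''$ gives $S_z\subseteq X\cup\{w,w''\}$ for all $z\in X$. This again contradicts Lemma 12.

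There are at most $\mu$ leaves, and hence at most $\mu$ nodes with several children. If an unpaid node has exactly one child, that child is paid or has several children. So there are at most $2\mu$ such nodes, and $|P|\le4\mu$.

**(4) Summing over rounds.** The rounds in which $A^+$ has at most $2b$ marked buyers have at most $2b$ paid nodes in total. They contribute at most $8b$ low pivotal buyers.

Consider the first round, if any, in which $A^+$ has more than $2b$ marked buyers. Each $D_w$ misses at most $b$ of them, so any two sets $D_w$ intersect. Hence $P$, if non-empty, is a chain. Let $w^*$ be its lowest node. All sets $R_w$ with $w\ne w^*$ lie in $A_{w^*}$, so $\mu\le b+1$.

In later rounds $A^-$ already has more than $b$ marked buyers, so $P=\varnothing$. The total is at most $8b+4(b+1)\le16b$. ∎

**Lemma 14.** For every scale $\delta\le\frac12$, $\mathbb E[N_\delta]\le104\,m\delta^{1/3}$.

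*Proof.* Put $a=m\delta^{-4/3}$ and $b=m\delta^{-2/3}$. Consider three bad events in the $\delta$-exploration.

- $V_{\delta/2}>a$. By (1), this has probability at most $6\delta^{1/3}$.
- More than $b$ of the first $\lfloor a\rfloor$ explored buyers are high. This has probability at most $\delta a/b=\delta^{1/3}$.
- $Y>b$ in Lemma 9, applied with $\eta=\delta$, $k=1$, $\ell=3$ and the sets of Lemma 12. This has probability at most $33\delta^{1/3}$.

At a pause, every low explored buyer $z$ is opened, so $S_z\subseteq A$. If she is marked and $|A|\le a$, she is therefore counted in $Y$. So outside the bad events, every relevant pause has at most $2b$ marked explored buyers. Lemmas 8 and 13, together with $N_\delta\le m$, give
$$\mathbb E[N_\delta]\le64\delta b+40m\delta^{1/3}=104\,m\delta^{1/3}.\qquad∎$$

Combining the three ranges of scales gives our main result.

**Theorem 15.** There is an absolute constant $c$ with the following property. Let $m\ge1$ and $d\ge2$, and take a mutual network of minimum degree at least $d$ with random valuations. Then MUDAN with the new-agent rule satisfies
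$$\mathbb E[\mathsf{SW}]\ge(1-\varepsilon)\,\mathsf{SW}_{\rm opt}\qquad\text{and}\qquad\mathbb E[\mathsf{RV}]\ge(1-\varepsilon)\,\mathsf{RV}_{\rm Vic},$$
where

1. $\varepsilon=c\log d/d$ if the network is 3-connected;
2. $\varepsilon=c\log(d+n/m)/d$ without any connectivity assumption.

*Proof.* By Lemma 5, it suffices to show that $\mathbb E[N]\le\varepsilon m$. The scales $\delta\ge2^{-8}$ are covered by (2), so consider the others.

(1) At most $3\log d$ of them exceed $d^{-3}$, and each costs $O(m/d)$ by Lemma 11. By Lemma 14, the rest cost $O(m/d)$ in total.

(2) There are $O(\log(d+n/m))$ scales above $m/(dn)$, and each costs $O(m/d)$ by Lemma 11. A winner selected at scale $\delta$ is $\delta$-high, so $\mathbb E[N_\delta]\le\delta n$. The remaining scales thus cost at most $2m/d$ in total. ∎

## 5 Limits of graph exploration

We now show that the loss and the hypotheses in Theorem 15(1) are needed. Valuations are still random. We take $m$ of them in $[1-1/n,1]$ and the others in $(0,1/n]$, and we let $n\to\infty$. A set of buyers of bounded size then contains none of the top $m$ valuations, with probability tending to one. So each item allocated inside such a set reduces the limiting welfare ratio by $1/m$.

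**Priority rules.** The new-agent rule is optimal up to a constant factor.

**Theorem 16.** Let $d\ge2$, $m\ge80d$ and $\varepsilon>0$. For every priority rule there is an instance with random valuations, on a mutual 3-connected network of minimum degree at least $d$, where MUDAN has
$$\mathbb E[\mathsf{SW}]\le\Bigl(1-\frac{\log d}{80d}+\varepsilon\Bigr)\mathsf{SW}_{\rm opt}.$$

*Proof.* We use a standard set cover example [16]. Let $k$ be least with $2^{k-1}\ge d$. Let $H$ be the bipartite graph on two copies of $\mathbb F_2^k\setminus\{0\}$ in which $x$ and $y$ are adjacent when $x\cdot y=1$. It has $h<8d$ vertices, each of degree $2^{k-1}$.

Every dominating set of $H$ has at least $k$ vertices. Indeed, suppose it has $j<k$ vertices on one side. Then it contains all vertices on the other side that are orthogonal to them, and there are at least $2^{k-j}-1\ge k-j$ of those.

Let $Q$ consist of $\lfloor m/h\rfloor$ copies of $H$, and let $r_s$ be the first copy. Arrange $Q$ in a circle, and also tie each buyer to the two nearest buyers on either side. This network is 3-connected. Since $|Q|\le m$, MUDAN exhausts nobody on it, so the run does not depend on the valuations.

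Let $Q_0$ be the last three buyers explored in this run. Add a large clique and tie all its members to all of $Q_0$. The new network has the required properties. The run is unchanged up to and including the selection that first explores a member of $Q_0$. Let $W_0\subseteq Q$ be the winners up to that point.

Every buyer in $Q\setminus(r_s\cup Q_0)$ has a neighbour in $W_0$. So $W_0$, its neighbours along the circle and $Q_0$ together contain a dominating set of each copy of $H$ but the first. Hence
$$5|W_0|\ge k(\lfloor m/h\rfloor-1)-3\ge k\Bigl(\frac m{8d}-5\Bigr)\ge\frac{m\log d}{16d}.$$
These $|W_0|$ items are allocated inside the bounded set $Q$. ∎

**Remark.** The depth-, distance- and degree-based rules compared in [4] can do much worse. Let $m\ge d+5$. Let $r_s$ consist of a clique of $m-3$ buyers, who come first in tie-breaking, and three other buyers. Tie each of these three to her own $d$ members of a large second clique. The network is mutual and 3-connected, with minimum degree at least $d$. All three rules serve the small clique first, so their welfare ratio is at most $3/m+o(1)$.

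**Connectivity and mutual ties.** If either hypothesis is dropped, random valuations give no improvement on Theorem 6.

**Theorem 17.** Let $d\ge2$, $2\le\kappa\le m$ and $\varepsilon>0$. There is an instance with random valuations, on a $\kappa$-connected network of minimum degree at least $d$, where MUDAN with any priority rule has $\mathbb E[\mathsf{SW}]\le\left(\frac{\kappa-1}m+\varepsilon\right)\mathsf{SW}_{\rm opt}$. For $\kappa=2$ the network can be taken mutual.

*Proof.* Take $\kappa$ long chains of cliques of size $d+1$. Consecutive cliques share one buyer, called a *joint*, and other cliques are disjoint. The seller is tied to all buyers in the first cliques. Pick a buyer who is not a joint in the last clique of each chain. For $\kappa=2$, tie these two buyers to each other. For $\kappa>2$, give each of them arcs to all other buyers. The network is $\kappa$-connected.

Let $X_j$ be the set of buyers in the first $2^j$ cliques of all chains. Let $E_j$ be the event that the top $\kappa$ buyers of $X_j$ are joints outside $X_{j-1}$, one on each chain. We call these joints a *gate*. Then $\Pr[E_j]\ge(2\kappa(d+1))^{-\kappa}$.

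The event $E_j$ is unaffected by permuting valuations inside $X_{j-1}$, whereas the earlier events depend only on the ranking inside $X_{j-1}$. So these events are independent. Choose $J$, independent of the length of the chains, so that at least $m$ of $E_1,\dots,E_J$ hold with probability at least $1-\varepsilon/2$. Take the chains longer than $2^J$.

Suppose $m$ of these events hold, and some buyer outside $X_J$ is selected while $m'\ge\kappa$. Each gate separates her from $s$, so each gate already has a settled member. Until its first member is settled, the gate of $E_j$ keeps $A$ inside $X_j$. That member is then outranked by at most $\kappa-1<m'$ active buyers, so she is not exhausted and must win. The gates are disjoint, so $m$ items have already been sold, a contradiction. Hence at most $\kappa-1$ items are allocated outside the bounded set $X_J$. ∎

**Other mechanisms.** When $m$ is much larger than $d$, a loss of order $1/d$ is unavoidable for every mechanism with the properties of Lemma 4.

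**Theorem 18.** Fix $m$ and $d\ge2$, and use the valuations described at the start of this section. On any network with $|r_i|\le d$ for all agents, every IR, rewardless, NW and WGSP mechanism has
$$\mathbb E[\mathsf{SW}]\le\Bigl(1-\frac1d+\frac1m+o(1)\Bigr)\mathsf{SW}_{\rm opt}\qquad(n\to\infty).$$

*Proof.* Let $W_0$ be the set of winners reachable from $s$ through winners only. Let $C$ be the set of other buyers who are neighbours of $s$ or of a member of $W_0$. All members of $C$ lose, and $C\ne\varnothing$ once $n>m$.

Suppose $|W_0\cup C|\le m$. If the members of $C$ bid zero and invite nobody, NW and IR give each of them a free item. This contradicts WGSP. Hence $d(|W_0|+1)\ge|W_0\cup C|>m$. So more than $m/d-1$ items go to buyers within distance $m$ of $s$, and there are at most $d^{m+1}$ such buyers. ∎

In particular, this bound applies to mutual 3-connected networks in which every agent has exactly $d$ neighbours.

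## 6 Conclusion and future work

For single-demand buyers, MUDAN has the best worst-case welfare at every connectivity among IR, rewardless, weakly group strategyproof mechanisms. That guarantee is small unless the connectivity is comparable to the number of items. With random valuations and mutual ties, connectivity three and a large minimum degree $d$ suffice. For $m\ge80d$, the best loss achievable by a priority rule is then $\Theta(\log d/d)$, and the new-agent rule attains it.

Our constants are not optimised, and real networks contain buyers of small degree. Theorem 15 therefore explains the experiments of [4] only qualitatively. Three questions remain open: (1) whether a mechanism outside the MUDAN family can remove the factor $\log d$ between Theorems 15 and 18, (2) whether a well-connected core suffices in place of a well-connected network, and (3) what happens with multi-demand buyers.

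## Appendix

### A Proof of Lemma 9

Write *high* and *low* for $\eta$-high and $\eta$-low. Carry out the exploration by revealing the labels of explored buyers one at a time, opening each low buyer at once. This produces the same pauses. Halt as soon as $|A|>a$.

Call $x$ *big* if $|r_x|>a$, and *small* otherwise. Revealing a low big buyer halts the process. So the probability that at least $k$ high big buyers are revealed is at most $\eta^k$. Outside this event, every $z$ counted in $Y$ has at least $k$ revealed small high buyers in $S_z$.

Say that $z$ is *touched* when, for the first time, a small member of $S_z$ is about to be revealed. At that moment no label of a small member of $S_z$ is known. The conditional probability that at least $k$ of these members are high is at most $2^\ell\eta^k$.

Let $\tau_j$ be the number of buyers touched at the $j$th reveal of a small buyer. It is determined before that buyer's label is seen. If she is low, then by mutuality all these $\tau_j$ buyers lie in $A$ after she is opened. At that point $|A|\le2a$. Each buyer is touched at most once, so
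$$\sum_j\tau_j\,\mathbf 1[\text{the $j$th small buyer is low}]\le2a.$$
Taking expectations gives $\mathbb E\bigl[\sum_j\tau_j\bigr]\le2a/(1-\eta)\le4a$.

The expected number of touched buyers $z$ with at least $k$ small high buyers in $S_z$ is therefore at most $2^{\ell+2}\eta^ka$. Markov's inequality completes the proof. ∎
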